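\documentclass[pra,aps,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\mca}{\mathcal{A}}
\newcommand{\mcl}{\mathcal{L}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfE}{\mathsf{E}}

\begin{document}

\title{Robust Majority-Vote Memories without Erosion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a synchronously updated majority vote in two dimensions can store a bit throughout an open region of noise strengths and biases, even though its noiseless dynamics leaves some finite islands of errors in place forever. Such a memory is obtained from the nearest-neighbor five-spin vote by moving one voter out to a distance $K\geq2$. In the weak-noise limit its critical bias is exactly $(K^2+2K-3)/(K^2+2K+3)$, which is $5/11$ for $K=2$. The same mechanism shows that every odd, non-collinear set of voters in a $5\times5$ block without a center of symmetry gives a robust memory in this sense. This includes the non-eroding example that Pajouheshgar, Bhardwaj, Selub and Lake gave as an obstacle to extending their $3\times3$ theorem. We also prove a limit on the effect. A monotone rule of range $r$ that fails to erode islands of one sign is ergodic at every nonzero noise strength, once errors of that sign are more likely than the others by a factor polynomial in $r$.
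\end{abstract}

\maketitle

\paragraph*{Introduction:}
To store a bit in its magnetization, a lattice of noisy spins must keep removing islands of wrong spins. In Toom's rule and its relatives, the noiseless dynamics does this by itself: these rules are {\it eroders}, which erase every finite island in finite time \cite{toom,bg}. This work studies rules that leave islands in place, and for which the errors do the removing.

We use the setting of Ref.~\cite{pbsl}. Spins $s_x=\pm1$ on the square lattice are updated synchronously by a cellular automaton rule $\mca$ of finite range. Independently at each site and time, the output is replaced by $+1$ with probability $p_+=p(1+\eta)/2$, and by $-1$ with probability $p_-=p(1-\eta)/2$. We call these events $+$ and $-$ errors. We say that $\mca$ {\it remembers} at $(p,\eta)$ if, starting from either uniform state, each spin has its initial value with probability at least $3/4$ at every time. As in the main text of Ref.~\cite{pbsl}, a {\it robust memory} must keep its bit on an open subset of the $(p,\eta)$ plane. At the other extreme, the dynamics is {\it ergodic} if all initial states lead to the same limiting distribution.

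Ref.~\cite{pbsl} proved that a majority vote on a subset of the $3\times3$ block is a robust memory if the subset has no center of symmetry. The proof shows that such a vote is an eroder. It does not extend to the $5\times5$ block because, as observed there, the asymmetric vote on
\begin{equation}\label{vstar}
V_\star=\{(0,0),\,(1,-1),\,(-1,-1),\,(2,2),\,(-2,2)\}
\end{equation}
is not an eroder.

Little is known about memory without erosion. Ref.~\cite{pbsl} found numerical evidence for it in a non-monotone rule. Noise-induced order has been proved for a construction based on G\'acs' automaton \cite{mst}, and ratchets have been designed to simulate Toom's rule \cite{slk}. When the memory states of a rule are uniform and absorbing, however, erosion has been expected to be necessary \cite{squeezing}. For monotone rules, Toom's theorem shows that it is necessary at $\eta=\pm1$ \cite{toom,sst}, and hence for any notion of robustness that demands all biases at once. What happens at $|\eta|<1$?

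\paragraph*{An exact threshold:}
Let $e_1,e_2$ be the lattice unit vectors, and consider the majority vote on
\begin{equation}
V_K=\{0,\;Ke_1,\;-e_1,\;e_2,\;-e_2\},\qquad K\geq1 .
\end{equation}
For $K=1$ this is the usual nearest-neighbor vote. None of these rules is an eroder, since every sufficiently large rectangular island is a fixed point.

\begin{theorem}[critical bias at weak noise]\label{thm:exact}
Let
\begin{equation}
\eta_K=\frac{K^2+2K-3}{K^2+2K+3}.
\end{equation}
\begin{enumerate}
\item[(i)] If $0\leq\eta'<\eta_K$, there is a $p'>0$ such that the vote on $V_K$ remembers whenever $|\eta|\leq\eta'$ and $p<p'$.
\item[(ii)] If $\eta_K<\eta'\leq1$, there is a $p'>0$ such that it is ergodic whenever $|\eta|\geq\eta'$ and $0<p<p'$.
\end{enumerate}
\end{theorem}

For $K=1,2,3,4$ the thresholds are $0$, $5/11$, $2/3$ and $7/9$. Moving one voter by one site thus turns the nearest-neighbor vote into a robust memory, and gives a counterexample to the expectation of Ref.~\cite{squeezing}. The case $K=1$ proves, for weak noise at each fixed $\eta\neq0$, the conjecture that the biased nearest-neighbor vote is ergodic (see Fig.~1 of Ref.~\cite{sst}).

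The threshold comes from a count that can be done by hand. A flat horizontal or vertical domain wall repairs any single error, but a kink in such a wall can be displaced. For $K=2$, the neighborhood of a kink is
\begin{equation}
\begin{array}{llllllll}
+&+&+&+&+_1&+&+&+\\
-&-_2&-_2&-_1&+_1&+&+_1&+\\
-&-&-_2&-_1&-&-&-&-
\end{array}
\end{equation}
where a subscript gives the distance the kink moves when that spin is flipped. The kink drifts to the left with velocity $8p_+-3p_-$ to first order in $p$, which is positive for $\eta>-5/11$. For general $K$, the $8$ becomes $K(K+2)$. A slightly tilted wall made of such kinks advances, and sweeps out any island confined by two flat walls. Since the rule is symmetric under spin flip, islands of the other sign are removed when $\eta<5/11$. Section~\ref{app:memory} turns this picture into a proof of (i). Part (ii) is proved in Secs.~\ref{app:droplet} and~\ref{app:ergodic}.

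\paragraph*{Beyond the $3\times3$ block:}
Call a set $V$ {\it balanced} about $z\in V$ if every line through $z$ has equally many points of $V$ on its two rays. A majority vote fails to erode exactly when its voters are balanced about some point (Lemma~\ref{lem:balanced}). Recall that a lattice vector is primitive if its coordinates are coprime.

\begin{theorem}[balanced votes with memory]\label{thm:general}
Let $V\subset\zz^2$ be finite, of odd size, and not contained in a line. Suppose that either
\begin{enumerate}
\item[(a)] $V$ is balanced about $z$, and some primitive vector $d$ has $z-d\in V$ and $z+d\notin V$; or
\item[(b)] $V$ lies in a $5\times5$ block and is not invariant under a $\pi$ rotation about any lattice point.
\end{enumerate}
Then there is a $p'>0$ such that the vote on $V$ remembers whenever $|\eta|\leq1/3$ and $p<p'$.
\end{theorem}

Part (b) extends the positive half of the theorem of Ref.~\cite{pbsl} to non-collinear votes of range two. For $V_\star$, the proof gives memory at weak noise for every $|\eta|<5/11$.

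\paragraph*{The limits of noise-driven correction:}
Since $\eta_K\to1$, one might hope that a better non-eroder could withstand every $|\eta|<1$. No monotone rule can.

\begin{theorem}[strong bias destroys monotone non-eroders]\label{thm:limit}
There is a universal constant $C$ with the following property. Let $\mca$ be a monotone two-state rule on $\zz^2$ of range $r\geq1$ that fails to erode some finite island of $-$ spins. Then $\mca$ is ergodic whenever $p_->0$ and $p_-\geq(2r)^Cp_+$.
\end{theorem}

Here $p$ need not be small. Let $\kappa(r)$ be the supremum of the ratios $p_-/p_+$, with $p>0$, at which some rule of this kind is not ergodic. Theorems~\ref{thm:exact} and~\ref{thm:limit} give
\begin{equation}\label{kappa}
\frac{r(r+2)}3\leq\kappa(r)\leq(2r)^C,\qquad r\geq2 .
\end{equation}

At $p_+=0$ the conclusion of Theorem~\ref{thm:limit} is Toom's, and holds because islands of $-$ spins accumulate. When $p_+>0$, the corners of an island are attacked at a rate of order $p_+$, while a new layer on a flat side may require several simultaneous errors. We show that single $-$ errors repair the corners well enough for a large island to survive until its next layer appears.

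\paragraph*{Outlook:}
Our estimates give no useful value of $p'$, and do not cover $|\eta|=\eta_K$. The true growth rate of $\kappa(r)$ is also open. Finally, Theorem~\ref{thm:general} suggests that every non-collinear majority vote without a center of symmetry is a robust memory. We have not proved this. If the asymmetry involves only distant voters, the kink velocity can vanish at first order in $p$, and one would have to follow the effect of several errors at once.

\bigskip
\begin{center}
\textbf{\large Supplementary information}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection*{Contents}
\begin{itemize}
\item Section~\ref{app:tools}: fixes notation and states the results that we quote.
\item Section~\ref{app:memory}: proves Theorem~\ref{thm:exact}(i) and Theorem~\ref{thm:general}.
\item Section~\ref{app:droplet}: proves a general criterion for ergodicity.
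\item Section~\ref{app:ergodic}: deduces Theorem~\ref{thm:exact}(ii) and Theorem~\ref{thm:limit}.
\end{itemize}

\section{Definitions and tools}\label{app:tools}

Distances are measured in the maximum norm, and $B_n=[-n,n]^2\cap\zz^2$. A rule of range $r$ updates $x$ from the spins in $x+B_r$. We write $\rho_\pm=(1\pm\eta)/2$. Other symbols are local to the section that introduces them.

All our rules are monotone. Let $s^\pm_t$ be the evolutions from the two uniform states, driven by the same errors. Every other evolution lies between them, so the dynamics is ergodic if $\sfP[s_t^+(0)\neq s_t^-(0)]\to0$. Monotonicity also shows that $\sfP[s_t^+(0)=-1]$ is nondecreasing in $t$ and nonincreasing in $\eta$. An event is {\it increasing} if it is preserved by deleting $+$ errors and by inserting $-$ errors. Increasing events are positively correlated, by Harris' inequality \cite{harris}.

Remembering implies the finite-size criterion of Ref.~\cite{pbsl}. On a large $L\times L$ torus and for $t\leq\sqrt L$, each spin has the same law as on $\zz^2$, and spins more than $2rt$ apart are independent. By Chebyshev's inequality, the magnetization has the wrong sign at time $t$ with probability $O(t^2/L^2)$. It therefore keeps its sign until time $\sqrt L$ with probability $1-O(L^{-1/2})$.

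\begin{definition}[plus sets]
A plus set of $\mca$ is a set $W\subset B_r$ such that the output at the origin is $+$ whenever all spins in $W$ are $+$.
\end{definition}

\begin{theorem}[erosion criterion \cite{toom}; see Proposition~3 of \cite{sst}]\label{thm:criterion}
A nonconstant monotone rule erodes all finite islands of $-$ spins if and only if the convex hulls of its plus sets have no common point.
\end{theorem}

\begin{theorem}[stability of eroders]\label{thm:stability}
Consider a monotone rule on $\{0,1\}^{\zz^2}$ that erodes finite islands of zeros. Run it from all ones in the infinite past, and let a fault set each spacetime site to zero independently with probability $\epsilon$.
\begin{enumerate}
\item[(a)] The density of zeros tends to $0$ as $\epsilon\to0$ \cite{toom}.
\item[(b)] For small $\epsilon$, the diameter of the connected spacetime cluster of zeros at a given point has an exponential tail \cite{ht}.
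\end{enumerate}
\end{theorem}

Both parts extend to faults with a bounded range of dependence, with thresholds depending on that range. Indeed, such faults are dominated by independent ones whose probability tends to zero with $\epsilon$ \cite{lss}. In (b) we may then also regard zeros at distance at most $2$ as adjacent. To see this, add a fault at every point within distance $2$ of a fault. By monotonicity and translation invariance, every point within distance $2$ of an original zero becomes a zero.

\begin{lemma}[non-eroding votes]\label{lem:balanced}
Let $|V|=2m+1$. The vote on $V$ fails to erode if and only if $V$ is balanced about some $z\in V$.
\end{lemma}

\begin{proof}
Suppose it fails to erode. By Theorem~\ref{thm:criterion}, some point $z$ lies in the convex hull of every $m+1$ voters. Each line through $z$ therefore has at most $m$ voters strictly on each side. A generic such line shows that $z\in V$, and has exactly $m$ voters on each side. Rotating it across a line that contains other voters shows that the two rays of that line contain equally many.

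Conversely, translating $V$ only composes the dynamics with a shift, so take $z=0$. Group the other voters into pairs $\alpha_id_i,\,-\beta_id_i$, where $1\leq i\leq m$, $d_i\in\zz^2$, and $\alpha_i,\beta_i$ are positive integers. Let
\begin{equation}\label{brick}
Q=\Big\{\sum_i n_id_i\,:\,n_i\in\{0,\dots,\alpha_i+\beta_i-1\}\Big\}.
\end{equation}
For each $i$, one of $n_i+\alpha_i$ and $n_i-\beta_i$ is again in the allowed range. Counting itself, every site of $Q$ thus has at least $m+1$ voters in $Q$. An island containing $Q$ is never erased.
\end{proof}

\section{Memory from drifting kinks}\label{app:memory}

Let $V$ satisfy hypothesis (a) of Theorem~\ref{thm:general}, with $|V|=2m+1$. After a translation and a change of lattice basis, $z=0$ and $d=e_1$. The nearest voter on the positive horizontal axis is then $Ke_1$ for some $K\geq2$. In this section we identify a configuration with its set of $+$ spins.

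The kink configuration is
\begin{equation}
H=\{x:x_2>0\}\cup\{x:x_2=0,\ x_1\geq0\}.
\end{equation}
The sets $V_+=(V\cap H)\setminus\{0\}$ and $V_-=V\setminus H$ have $m$ elements each. Let $D(y)$ be the largest $j\in\{1,\dots,K\}$ with $y+je_1\in V_-\cup\{0\}$, or $0$ if there is none. Put $\Gamma=\sum_yD(y)$.

\begin{proposition}[kink criterion]\label{prop:kink}
If $\Gamma\rho_+>(m+1)\rho_-$, then $\sup_t\sfP[s_t^+(0)=-1]\to0$ as $p\to0$ at fixed $\eta$.
\end{proposition}

We pass to a continuous-time process of isolated errors, as was done for interfaces of Toom's rule in Ref.~\cite{dlss}. We then compare its coarse-grained dynamics with an eroder, following the strategy of Refs.~\cite{gray,cl}.

\subsection{The process of isolated errors}

Choose all $d_i\in H$ in \eqref{brick}. Since $H$ is closed under addition, $0\in Q\subset H$ and $H+Q=H$. We call $x+Q$ the {\it brick} at $x$. A brick of $+$ spins persists under the noiseless rule, whatever surrounds it. We will track a set $\sigma\subset\zz^2$ of positions of such bricks.

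Let $E_y^+S=S\cup\{y\}$ and $E_y^-S=S\setminus\{y\}$. Put $R_0=(K+1)r+\operatorname{diam}Q$ and $R=3R_0$. Define $F_y^\pm\sigma$ to agree with $\sigma$ outside $y+B_{R_0}$, and to contain $x\in y+B_{R_0}$ exactly when $x+Q\subset\mca^KE_y^\pm(\sigma+Q)$. This map is monotone, and reads and changes only sites in $y+B_R$. Bricks that do not contain $y$ persist, so
\begin{equation}\label{dominate}
F_y^\pm\sigma+Q\subset\mca^KE_y^\pm(\sigma+Q).
\end{equation}

\begin{lemma}[effect of one error]\label{lem:one}
(a) If $u\neq0$ is orthogonal to a nonzero voter, every half-plane $\sigma=\{u\cdot x\geq c\}$ satisfies $F_y^\pm\sigma\supset\sigma$.

(b) For all $y$, we have $F_y^+H\supset H-D(y)e_1$ and $F_y^-H\supset H+e_1$. If $y\notin V_+\cup\{0\}$, then $F_y^-H\supset H$.
\end{lemma}

\begin{proof}
(a) The set $\sigma+Q$ is a half-plane with normal $u$. Each of its sites has at least $m+2$ voters in it, so a single error is repaired in one step.

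(b) For $1\leq j\leq K$, the site $-je_1$ has its $m$ voters $-je_1+V_+$ in $H$. One further $+$ vote makes it $+$, and its own vote then keeps it so. If $D(y)>0$, the error supplies this vote to $-D(y)e_1$. Since $-e_1\in V$, the sites to its right follow one per step, and the gap is filled within $K$ steps. The new bricks lie within distance $r+K\leq R_0$ of $y$.

Each $x\in H+e_1$ has the $m+2$ voters $x+V_+$, $x$ and $x-e_1$ in $H$, and so is $+$ one step after a $-$ error. The same holds for the origin unless the error lies in $V_+\cup\{0\}$.
\end{proof}

Let $\sigma_t$ be the process in which each $F_y^\pm$ is applied at the rings of an independent Poisson clock of rate $\rho_\pm$, and let $\mcl$ be its generator. Influence propagates in this process at finite speed. Indeed, the probability that a chain of $n$ successive rings with overlapping boxes $y+B_R$ ends at a given site by time $t$ is at most $(Ct)^n/n!$.

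\begin{lemma}[tilted walls advance]\label{lem:tilt}
Suppose $\Gamma\rho_+>(m+1)\rho_-$. There are $a>1$ and $\gamma>0$ such that, for every large integer $M$, the process started from $\{x_1+Mx_2\geq0\}$ satisfies
\begin{equation}
\sfP[x\notin\sigma_t]\leq a^{-(x_1+Mx_2)}e^{-\gamma t}.
\end{equation}
\end{lemma}

\begin{proof}
Define $\gamma$ by
\begin{equation}
-2\gamma=\rho_+\sum_y\big(a^{-D(y)}-1\big)+\rho_-(m+1)(a-1).
\end{equation}
The right side vanishes at $a=1$ and has negative derivative there, so we may fix $a>1$ with $\gamma>0$.

Let $k_j$ be the least integer such that $\sigma$ contains all $(x_1,j)$ with $x_1\geq k_j$, and let $k_*=\max_{1\leq j\leq2R}k_j$. The bound on chains gives these variables finite exponential moments, uniformly over bounded time intervals. We claim that
\begin{equation}\label{drift}
\mcl a^{k_0}\leq-2\gamma a^{k_0}+Ca^{k_*},
\end{equation}
with $C$ independent of $M$.

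First suppose $k_*\leq k_0-2R$. If $y+B_R$ misses the half-row $\{(x_1,0):x_1\geq k_0\}$, then $F_y^\pm$ cannot increase $k_0$. If it meets the half-row, then inside this box $\sigma$ contains $H+k_0e_1$, and Lemma~\ref{lem:one}(b) bounds the new value of $k_0$. The latter case includes every $y$ to which that lemma assigns a nonzero displacement. Hence $\mcl a^{k_0}\leq-2\gamma a^{k_0}$.

Now suppose $k_*>k_0-2R$. Only rings with $|y_2|\leq R$ affect row $0$. If $y_1\geq k_*+3R$, then $\sigma$ contains $\{x_2\geq0\}$ inside $y+B_R$, and by Lemma~\ref{lem:one}(a) row $0$ loses nothing. Any other ring increases $a^{k_0}$ by at most $a^{y_1+R+1}$. Summing over $y_1<k_*+3R$ gives $\mcl a^{k_0}\leq Ca^{k_*}$. Since $a^{k_0}\leq a^{2R}a^{k_*}$, enlarging $C$ proves \eqref{drift}.

The law of $\sigma_t$ is invariant under translation by $(-M,1)$. Thus $\sfE a^{k_j}=a^{-Mj}\sfE a^{k_0}$, and $\sfE a^{k_*}\leq2Ra^{-M}\sfE a^{k_0}$. Once $2RCa^{-M}\leq\gamma$, inequality \eqref{drift} gives $\sfE a^{k_0(t)}\leq e^{-\gamma t}$. Since $x\notin\sigma_t$ implies $k_{x_2}>x_1$, Markov's inequality finishes the proof.
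\end{proof}

\subsection{Comparison with an eroder}

\begin{proof}[Proof of Proposition~\ref{prop:kink}]
Let $u_1=(0,-1)$ and $u_3=(1,M)$. Since $V$ is not collinear, it has a voter off the horizontal axis. Let $u_2$ be an integer vector orthogonal to that voter, with negative first coordinate. For large $M$, Lemma~\ref{lem:tilt} applies and there are $\theta_i>0$ with $\sum_i\theta_iu_i=0$.

Let $c=\max_i\|u_i\|_1$ and $h_1=h_2=-2c$. Choose an integer $h_3$ with $\sum_i\theta_ih_i>0$. For an integer $J$ to be fixed below, put
\begin{equation}
S_i=\{X\in B_J:u_i\cdot X\geq h_i\}.
\end{equation}
The convex hulls of these three sets have no common point. By Theorem~\ref{thm:criterion}, the rule that outputs $1$ at $X$ exactly when its input is $1$ throughout some $X+S_i$ erodes islands of zeros.

Divide the lattice into cells $\ell X+[0,\ell)^2$. Call a cell {\it full} if the bricks at all its sites are present. If the cells of $S_i$ are full, then so are the bricks in $\Lambda\cap U_i$, where
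\begin{equation}
\Lambda=B_{J\ell},\qquad U_i=\{x:u_i\cdot x\geq(h_i+c)\ell\}.
\end{equation}

Run $\sigma_t$ from $U_i$ for a time $b\ell$. For $i=1,2$, cell $0$ lies in $U_i$ and stays full by Lemma~\ref{lem:one}(a). For $i=3$, it fails to be full at the end with probability at most $\ell^2a^{(h_3+2c)\ell}e^{-\gamma b\ell}$. Fix $b$ so that this tends to zero as $\ell\to\infty$.

Now restrict the process to $\Lambda$, by deleting all bricks at positions outside $\Lambda$ initially and after each ring. Only clocks in $\Lambda+B_R$ then matter. By the bound on chains, we can fix $J$ so that the restriction changes the outcome in cell $0$ with probability $o(1)$ as $\ell\to\infty$.

Return to the noisy automaton, and divide time into periods of $\lfloor b\ell/p\rfloor$ steps. Call a period {\it good} for cell $0$ if the following hold.
\begin{enumerate}
\item The errors in $\Lambda+B_R$ are more than $K$ steps from each other and from the end of the period.
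\item The corresponding sequence of restricted maps $F_y^\pm$ makes cell $0$ full from each of the three sets $\Lambda\cap U_i$.
\end{enumerate}
Define good periods for other cells by translation. As $p\to0$ at fixed $\ell$, the errors, with time rescaled by $p$, converge to the Poisson clocks. The probability of a bad period is therefore as small as we wish if we first take $\ell$ large and then $p$ small.

During a good period, the actual configuration contains the bricks of the restricted process $K$ steps after each error, and keeps them until the next one. This follows by induction from \eqref{dominate}. Errors outside $\Lambda+B_R$ cannot affect $\Lambda+Q$ within those $K$ steps, and cannot destroy a brick that they do not touch.

The full cells therefore dominate the eroder defined above, with faults at the bad periods. For $\ell\geq R$, the range of dependence of these faults is bounded in terms of $J$ alone. Theorem~\ref{thm:stability}(a) gives the claim at the ends of periods, and monotonicity in $t$ gives it at all times.
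\end{proof}

\begin{proof}[Proofs of Theorem~\ref{thm:exact}(i) and Theorem~\ref{thm:general}]
Apply Proposition~\ref{prop:kink} at $\eta=-\eta'$. By monotonicity in $\eta$ and spin-flip symmetry, the vote remembers for $|\eta|\leq\eta'$ and all small $p$, provided that
\begin{equation}\label{condition}
\frac{1+\eta'}{1-\eta'}<\frac{\Gamma}{m+1}.
\end{equation}

With five voters, $V_-$ consists of $-e_1$ and one voter off the axis. The axis contributes $(1+\dots+K)+K$ to $\Gamma$, and the row of the other voter contributes $1+\dots+K$. Hence $\Gamma=K(K+2)$, and \eqref{condition} reads $\eta'<\eta_K$. This proves Theorem~\ref{thm:exact}(i), which is vacuous for $K=1$. It also applies to $V_\star$, with $d=(1,1)$ and $K=2$.

In general, $D(y)=K$ at the $m+1$ sites of $(V_-\cup\{0\})-Ke_1$, and $D(y)\geq1$ at the further site $-e_1$. Thus $\Gamma>2(m+1)$, and \eqref{condition} holds for $\eta'=1/3$. This proves case (a) of Theorem~\ref{thm:general}.

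In case (b), eroders are covered by Theorem~\ref{thm:stability}(a). Otherwise $V$ is balanced about some $z$, and its voters on some line through $z$ are not symmetric about $z$. The line has at most five sites in the block, so two voters on each ray would force symmetry. There is therefore one on each ray. Their distances from $z$, counted in primitive steps, are unequal and sum to at most four. The smaller distance is $1$, and case (a) applies.
\end{proof}

\section{Ergodicity from a growing droplet}\label{app:droplet}

Let $Z\subset[-R,R]^2$ be a convex lattice polygon with $0$ in its interior, where $R$ is an integer. For each vertex $v$ of $Z$, put
\begin{equation}
N_v=\big((Z-v)\cap\zz^2\big)\setminus\{0\}.
\end{equation}
Fix positive integers $\ell,\tau$ and a finite set $Q\subset\zz^2$. We call time $n\tau$ {\it stage} $n$, and say that $x\in\zz^2$ is {\it occupied} when all spins in $\ell x+Q$ are $-$.

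\begin{proposition}[droplet criterion]\label{prop:droplet}
There is a universal $\epsilon_0\in(0,1)$ with the following property. Let $\mca$ be monotone of range $r\leq R\ell$, and let $p_->0$. Let $G(x,n)$ be the translates of an increasing event $G$, with $G(x,n)$ determined by the errors in $\ell x+B_{5R\ell}$ at times $n\tau+1,\dots,(n+1)\tau$. Suppose that $\sfP[G]\geq1-\epsilon_0R^{-6}$, and that $G(x,n)$ guarantees the following for every configuration at stage $n$.
\begin{enumerate}
\item[(G1)] If $x$ is occupied at stage $n$, or all of $x+N_v$ is for some $v$, then $x$ is occupied at stage $n+1$.
\item[(G2)] If $x$ is occupied at stage $n$, then in each of the next $\tau$ steps the output of the rule, before errors, is $-$ throughout $\ell x+[0,\ell)^2$.
\end{enumerate}
Then the dynamics is ergodic.
\end{proposition}

The occupied sites resemble the sexual reproduction models of Durrett and Gray \cite{dg}, whose response to spontaneous births was studied by Chen \cite{chen}. We need arbitrary polygons and a threshold polynomial in $R$, so we give a full proof.

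Occupation will refer to the evolution $s_t^+$. A finite set $S$ is {\it born} at stage $n$ if all of $\ell S+Q$ suffers $-$ errors at time $n\tau$. This increasing event has probability at least $\delta^{|S|}$, where $\delta=p_-^{|Q|}>0$. Constants other than $\epsilon_0$ may depend on all the data.

\subsection{Repair from one direction}

Extend the errors to negative times. For each vertex $v$, consider the recursion
\begin{equation}\label{xi}
\xi_{n+1}(x)=\mathbf 1_{G(x,n)}\max\Big\{\xi_n(x),\ \min_{y\in x+N_v}\xi_n(y)\Big\}.
\end{equation}
Let $\xi^v$ be its solution started from all ones in the infinite past, and call the zeros of $\xi^v$ {\it defects}. For any solution, we form clusters by joining zeros that differ by at most $2R$ in position and at most $2$ in stage.

\begin{lemma}[defect clusters are small]\label{lem:clusters}
For a suitable universal $\epsilon_0$, the defect cluster of $\xi^v$ at a given point has diameter at least $T$ with probability at most $Ce^{-cT}$.
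\end{lemma}

\begin{proof}
We coarse-grain in the manner of Ref.~\cite{ht}. Let $g_1,g_2$ be the linear forms given by the primitive inner normals of the two sides at $v$, and put $W=8R^2$. On $N_v$ we have $0\leq g_i\leq W$ and $g_1+g_2\geq1$. Group sites into blocks according to $(i,j)=(\lfloor g_1/W\rfloor,\lfloor g_2/W\rfloor)$. A block has at most $W^2$ sites, and a displacement of length at most $2R$ changes each index by at most one. Group stages into epochs of length $2W$.

The parents of block $(i,j)$ are $(i+1,j)$, $(i,j+1)$ and $(i+1,j+1)$. Declare a fault if some $G(x,n)$ fails in the block or its parents during the epoch. Faults have probability at most $8W^3\epsilon_0R^{-6}=2^{12}\epsilon_0$, and a universally bounded range of dependence.

Without a fault, a block filled with ones stays filled throughout the epoch. If instead its parents are filled, it fills during the epoch, in decreasing order of $g_1+g_2$. The filled blocks therefore dominate a fixed rule, ``self or all three parents,'' with faults. This rule is an eroder by Theorem~\ref{thm:criterion}.

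Each defect forces a zero of the block process at the start or the end of its epoch. Adjacent defects force zeros at distance at most $2$. Theorem~\ref{thm:stability}(b) now applies.
\end{proof}

\subsection{Repair inside a growing set}

A finite droplet must use different vertices $v$ in different places. Let $A_n$ be a nondecreasing sequence of finite sets, empty for $n\leq0$, in which each site is occupied at the stage when it is added. A {\it hole} is a pair $(x,n)$ with $x\in A_n$ unoccupied at stage $n$. A {\it trail} of length $j$ from stage $n$ is a sequence of holes $(x_0,n),\dots,(x_j,n-j)$ with $|x_{i+1}-x_i|\leq2R$. Let $\lambda_n$ be the greatest length of such a trail, or $0$ if there is none. Then $\lambda_{n+1}\leq\lambda_n+1$.

A vertex $v$ is {\it $T$-admissible} at $(x,n)$ if
\begin{equation}\label{admissible}
\big(A_{n'}\cap(x+B_{4RT})\big)+N_v\subset A_{n'}\qquad\text{for }n-3T\leq n'\leq n.
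\end{equation}

\begin{lemma}[holes are zeros]\label{lem:holes}
Let $T\geq1$. Suppose that $\lambda_{n'}\leq T$ for $n-T\leq n'\leq n$, and that $v$ is $T$-admissible at $(x,n)$. Let $\xi$ be any solution of \eqref{xi} for $v$ on the stages $n-3T,\dots,n$. Then every hole $(y,n')$ with $|y-x|\leq2RT$ and $n-T\leq n'\leq n$ is a zero of $\xi$. In particular, every trail from $(x,n)$ lies in one cluster of zeros.
\end{lemma}

\begin{proof}
Suppose that $(y,n')$ is a hole with $\xi_{n'}(y)=1$. Since $y$ is unoccupied, it was already in $A_{n'-1}$. By \eqref{xi}, $G(y,n'-1)$ holds. By (G1), both $y$ and some $y'\in y+N_v$ were unoccupied at stage $n'-1$, and admissibility puts $y'$ in $A_{n'-1}$. By \eqref{xi} again, $\xi_{n'-1}$ equals $1$ at $y$ or at $y'$.

We have found a hole with $\xi=1$ one stage earlier. Condition \eqref{admissible} allows this step to be taken $T+1$ times, which contradicts $\lambda_{n'}\leq T$.
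\end{proof}

Write $Z=\{f_i\leq b_i\text{ for all }i\}$, where the $f_i$ are the primitive outer normals and the $b_i$ are positive integers. Choose integer vectors $c(k)=kb/\sum_ib_i+O(1)$ such that exactly one coordinate increases by one from $k$ to $k+1$. Let
\begin{equation}
P_k=\{x\in\zz^2:f_i(x)\leq c_i(k)\text{ for all }i\}.
\end{equation}
The {\it row} $P_{k+1}\setminus P_k$ consists of $\Theta(k)$ sites along one side. Order them from one end to the other, and let $v$ and $v'$ be the vertices of $Z$ corresponding to the first and last ends. We use three scales,
\begin{equation}
t_k=\lceil k^{1/8}\rceil,\qquad S_k=\lceil k^{1/4}\rceil,\qquad T_k=\lceil k^{1/2}\rceil.
\end{equation}

\begin{lemma}[admissible vertices exist]\label{lem:geometry}
Let $k$ be large and $x\in P_{k+1}$.

(a) Some vertex satisfies the inclusion in \eqref{admissible}, with $T=T_k$, for both $P_k$ and $P_{k+1}$.

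(b) Some vertex satisfies it, with $T=t_k$, for all sets $P_k\cup I$ in which $I$ is an initial segment of the row that is empty or has at least $S_k$ sites. If $x$ is in the row beyond its first $S_k$ sites, then $v'$ works, and $x+N_{v'}$ consists of sites of $P_k$ and earlier sites of the row.
\end{lemma}

\begin{proof}
At most two side lines of $P_{k+1}$ pass within distance $o(k)$ of $x$, and if there are two, they are adjacent. Take a vertex $w$ lying on the corresponding sides of $Z$. Steps in $N_w$ do not increase the $f_i$ of these sides, and are too short to cross any other side. This proves (a). It also proves (b) when $x+B_{4Rt_k}$ misses the row.

If this box meets the first $S_k/2$ sites of the row, use $v$. A step from a row site in the box either enters $P_k$ or moves forward along the row. In the latter case it stays among the first $S_k$ sites, since $t_k=o(S_k)$.

Otherwise, the box is at distance at least of order $S_k$ from every side line not through the last end of the row. Use $v'$. A step from a row site then either enters $P_k$ or moves backward along the row.
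\end{proof}

\subsection{Growth of the droplet}

\begin{proof}[Proof of Proposition~\ref{prop:droplet}]
Starting at stage $1$, divide the stages into rounds $k=k_0,k_0+1,\dots$. Round $k$ consists of $\lceil\exp(k^{1/3})\rceil$ windows of $k^2$ stages each. A window is {\it lucky} if the following hold.
\begin{enumerate}
\item The first $S_k$ sites of the row are born $5T_k$ stages after the window begins.
\item For each vertex, the solution of \eqref{xi} restarted from all ones at the beginning of the window has, within the window, no cluster of diameter at least $t_k$ that meets $P_{k+1}$.
\end{enumerate}
The zeros of a restarted solution are defects. By Lemma~\ref{lem:clusters} and Harris' inequality, a window is therefore lucky with probability at least $\delta^{S_k}/2$ for large $k$. Different windows are independent.

Round $k$ {\it succeeds} if it has a lucky window, and no defect cluster of diameter at least $T_k$ meets $P_{k+1}$ during the round. Its failure probability is at most
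\begin{equation}
\exp\big(-\tfrac12\delta^{S_k}e^{k^{1/3}}\big)+Ck^4e^{k^{1/3}-cT_k},
\end{equation}
which is summable. Success is an increasing event. For large $k_0$, Harris' inequality thus gives positive probability to the event that $P_{k_0}$ is born at stage $1$ and all rounds succeed. Assume this event.

In round $k$, let $A_n=P_k$ until the birth in the first lucky window, and then add the newborn sites. Add the remaining sites of the row in order, each at the first subsequent stage at which it is occupied. We show by induction that $\lambda_n<T_k$ throughout the round, and that the row is complete at least $3T_{k+1}$ stages before the lucky window ends.

{\it Before the birth.} The set $A_n$ has been $P_k$, or empty, for the last $3T_k$ stages. Lemma~\ref{lem:geometry}(a) supplies admissible vertices. Inductively $\lambda_n\leq\lambda_{n-1}+1\leq T_k$, so Lemma~\ref{lem:holes} places every trail from stage $n$ in a defect cluster. Hence $\lambda_n<T_k$. Once the lucky window has lasted $3T_k$ stages, the same lemma applies to the restarted solutions and gives $\lambda_n<t_k$.

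{\it From the birth to the end of the window.} We now have $\lambda_n<t_k$ for the preceding $t_k$ stages. The same induction, with $T=t_k$, Lemma~\ref{lem:geometry}(b) and the restarted solutions, maintains this bound.

Let $x$ be the next site to be added, so that $x+N_{v'}\subset A_n$. If $x$ is unoccupied at stage $n+1$, then either $G(x,n)$ fails or $x+N_{v'}$ has a hole at stage $n$. By \eqref{xi} or Lemma~\ref{lem:holes}, the restarted solution for $v'$ then has a zero in $x+Z-v'$ at stage $n$ or $n+1$. The zeros obtained for consecutive $n$ belong to one cluster. Thus $x$ is added within $t_k+2$ stages, and the row is completed in $O(kt_k)=o(k^2)$ stages.

{\it After the window.} The set $A_n$ has been $P_{k+1}$ for at least $3T_k$ stages, and the first argument applies again. This completes the induction.

Fix a vertex $v$. Any fixed site $y$ is eventually so deep inside $A_n$ that $v$ is $T_k$-admissible there. By Lemma~\ref{lem:holes}, the following therefore holds with positive probability:
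\begin{equation}\label{eventually}
\text{for each $y$ and all large $n$, if $y$ is unoccupied at stage $n$ then }\xi^v_n(y)=0.
\end{equation}
This event is invariant under translating the independent errors by $\ell\zz^2$, so it has probability one.

Finally, suppose $s_t^+(0)\neq s_t^-(0)$. At a disagreement no error occurs, the rule outputs $+$ in $s^+$, and there is a disagreement within distance $r$ one step earlier. Follow such a chain back through $j$ stages, with $j$ fixed. It stays in a bounded region.

If the chain visits $\ell y+[0,\ell)^2$ at a time in $(n\tau,(n+1)\tau]$, then by (G2) either $y$ is unoccupied at stage $n$ or $G(y,n)$ fails. By \eqref{eventually}, with probability tending to one as $t\to\infty$, each such visit gives a defect at $(y,n)$ or $(y,n+1)$. These defects lie in one cluster of diameter at least $j-2$. Lemma~\ref{lem:clusters} gives
\begin{equation}
\limsup_{t\to\infty}\sfP[s_t^+(0)\neq s_t^-(0)]\leq Ce^{-cj}.
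\end{equation}
Since $j$ is arbitrary, the dynamics is ergodic.
\end{proof}

\section{Loss of memory at large bias}\label{app:ergodic}

\subsection{The vote on $V_K$}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii)]
By spin-flip symmetry, assume $\eta\leq-\eta'$. We apply Proposition~\ref{prop:droplet} with $Z=[-1,1]^2$, $R=2$, a large $\ell$, $\tau=\lfloor\ell^2/p\rfloor$, and the octagon
\begin{equation}
Q=\{x\in B_{4\ell}:|x_1|+|x_2|\leq7\ell\}.
\end{equation}
Freeze the spins outside $B_{10\ell}$ to $+$, and consider the five evolutions whose initial sets of $-$ spins are $Q$ and the four sets $\ell N_v+Q$. Let $G$ be the event that all five are $-$ on $Q$ after $\tau$ steps, and that in the first the rule always outputs $-$ on $[0,\ell)^2$. By monotonicity, $G$ is increasing and implies (G1) and (G2). It suffices to show that $\sfP[G]$ is close to one at $\eta=-\eta'$, where $K(K+2)\rho_+<3\rho_-$.

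{\it Shapes.} Take a lattice square of side $8\ell$ or $9\ell$. At each corner, use coordinates $i,j\geq0$ measured horizontally and vertically inward. A shape $\Omega$ is obtained by removing from each corner a Young diagram contained in $\{i+j<3\ell\}$. Each site of $\Omega$ has at least three voters in $\Omega$: itself, a vertical voter and a horizontal voter. A shape of $-$ spins therefore persists without noise.

Each of our five initial sets contains a shape with all four diagrams equal to $\{i+j<2\ell\}$. For $Q$, use the square $[-4\ell,4\ell]^2$. For $v=(1,1)$, use $[-5\ell,4\ell]^2$; this shape is covered by the translates of $Q$ by $(-\ell,0)$, $(0,-\ell)$ and $(-\ell,-\ell)$. The squares for the other vertices are reflections of this one. In every case, the shape contains $Q$ once its diagrams lie in $\{i+j<\ell\}$.

{\it One error.} A cell is {\it addable} to a diagram, or {\it removable} from it, if adding or removing it leaves a Young diagram. A removable cell has two voters in $\Omega$. A $-$ error at any of its other three voters makes it $-$ at the next step, and we then remove it from the diagram.

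One step after a $+$ error, a site of $\Omega$ can be $+$ only if it has exactly three voters in $\Omega$ and the error hit one of them. Call a site with exactly three such voters {\it tied}. A tied site is at an end of its column, and is either leftmost in its row or among the $K$ rightmost. Thus it is the $k$th site of its row counting inward from an addable cell, where $k=1$ at the left corners and $k\leq K$ at the right corners. When it is flipped, we add those $k$ sites to the diagram. The result is again a Young diagram.

Fix an addable cell at a right corner. The three voters in $\Omega$ of the $k$th site are itself, the $(k+1)$st site, and its vertical inward neighbor. Summed over all positions of the error, the number of cells added in this row is at most
\begin{equation}
\sum_{k=1}^{K+1}\min(k,K)+\sum_{k=1}^Kk=K(K+2).
\end{equation}
At a left corner the corresponding sum is $3\leq K(K+2)$.

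{\it The corners shrink.} Let these moves be triggered by errors arriving at rates $\rho_\pm$ per site. This defines a continuous-time chain on shapes with generator $\mcl$. We stop it when a diagram acquires a cell with $i+j\geq3\ell$.

Choose $a>1$ with $K(K+2)a^{K+2}\rho_+\leq3\rho_-$. For one diagram, let $\Phi$, $\Phi_{\rm add}$ and $\Phi_{\rm rem}$ be the sums of $a^{i+j}$ over its cells, its addable cells and its removable cells. Summing geometric series along the rows gives
\begin{equation}
(a-1)^2\Phi=1-\Phi_{\rm add}+a^2\Phi_{\rm rem}.
\end{equation}
With $\gamma=3\rho_-(1-1/a)^2$, it follows that
\begin{equation}
\mcl\Phi\leq K(K+2)a^K\rho_+\Phi_{\rm add}-3\rho_-\Phi_{\rm rem}\leq3-\gamma\Phi.
\end{equation}

Let $\Psi$ be the sum of $\Phi$ over the four corners, so that $\Psi_0\leq16\ell^2a^{2\ell}$. Since $\Psi_t-12t$ is a supermartingale, the chain stops by time $\ell^2$ with probability at most $(\Psi_0+12\ell^2)a^{-3\ell}$. The probability that it has not stopped, but has a diagram cell with $i+j\geq\ell$ at that time, is at most $(\Psi_0e^{-\gamma\ell^2}+12/\gamma)a^{-\ell}$. Both bounds vanish as $\ell\to\infty$.

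{\it Small $p$.} Fix a large $\ell$ and let $p\to0$. The errors in $B_{10\ell}$, with time rescaled by $p$, converge to those driving the chain. With probability tending to one, they are at least two steps apart and avoid the last step. In that case the $-$ spins contain the current shape one step after each error, until the chain stops. All voters of $[0,\ell)^2$ lie in every shape, and at most one of them is $+$ at any time. Hence $\sfP[G]\geq1-\epsilon_0R^{-6}$ for all small $p$, as required.
\end{proof}

\subsection{General monotone rules}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Constant rules are ergodic, so assume $\mca$ is nonconstant. By Theorem~\ref{thm:criterion}, the convex hulls of its plus sets have a nonempty intersection. Let $z$ be an extreme point of it. This point solves two independent integer linear equations with coefficients bounded by $2r$. Hence $qz\in\zz^2$ for some positive integer $q\leq8r^2$.

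{\it Centering.} Let $\mca'$ be the rule that reads the spin at $x+q(d-z)$ wherever $\mca$ reads the spin at $x+d$. The map $(x,t)\mapsto(q(x+tz),t)$ embeds the noisy evolution of $\mca$ in that of $\mca'$. The two rules therefore have the same value of $\sfP[s_t^+(0)\neq s_t^-(0)]$, and it suffices to treat $\mca'$. Its range is at most $r'=16r^3$, and each of its plus sets has $0$ in its convex hull.

{\it A persistent polygon.} Let
\begin{equation}
Z=\sum_{d\in B_{r'}}[-d,d],\qquad Q=Z\cap\zz^2,\qquad R=r'(2r'+1)^2,
\end{equation}
where the sum is a Minkowski sum of segments. We claim that $\mca'$ outputs $-$ throughout $Q$ whenever its input is $-$ there. It is enough to show that, for $x\in Z$, the convex hull of $\{d\in B_{r'}:x+d\notin Z\}$ misses $0$.

Write $x=\theta x'$, with $0\leq\theta\leq1$ and $x'$ on a side with outer normal $u$. Since $B_{r'}\subset Z$, convexity shows that $x'+d\in Z$ implies $x+d\in Z$. If $u\cdot d<0$, the summand $[-d,d]$ contributes $-d$ to $x'$, so $x'+d\in Z$. If $u\cdot d=0$, the side has Euclidean length at least twice that of $d$. Then $x'+d\in Z$ whenever $d$ points toward the midpoint of the side, or $x'$ is that midpoint. The remaining $d\neq0$ lie in the union of an open half-plane and one open ray of its boundary. This set is convex and misses $0$, which proves the claim.

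{\it The event $G$.} Take $\ell=1$. Let $G$ be the event that, during $\tau$ steps, no $+$ error occurs in $B_{3R}$ and every vertex of $Z$ suffers a $-$ error. On $G$, occupied sites among $0$ and the $N_v$ stay occupied, and (G2) holds.

Suppose that $N_v$ is occupied. Each $y\in Q\setminus\{v\}$ belongs to $(y-v)+Q$, where $y-v\in N_v$, and so stays $-$. The error at $v$ then makes $0$ occupied. This proves (G1).

Finally,
\begin{equation}
1-\sfP[G]\leq49R^2\tau p_++9R^2e^{-\tau p_-}.
\end{equation}
Choose $\tau=\lceil p_-^{-1}\log(18R^8/\epsilon_0)\rceil$. The second term is at most $\epsilon_0R^{-6}/2$, and so is the first if
\begin{equation}
\frac{p_+}{p_-}\leq\frac{\epsilon_0}{196R^8\log(18R^8/\epsilon_0)}.
\end{equation}
Since $R=O(r^9)$, this follows from $p_-\geq(2r)^Cp_+$ for a universal $C$. Proposition~\ref{prop:droplet} completes the proof.
\end{proof}

\end{document}
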